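\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\bD}{\overline{D}}
\newcommand{\up}[2]{\left\lceil #1 \right\rceil_{#2}}

\title{Additive Approximation Schemes for the\\ Network Pricing Problem on Road-like Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the network pricing problem, a leader sets tolls on some arcs to earn as much as possible
from followers who travel on shortest paths. We consider road-like networks: the nodes lie in a
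metric space of bounded dimension, each arc costs at least its length, and avoiding all tolls
costs at most a constant times the distance. For any number of tolled arcs and commodities,
arbitrary demands and fixed $\varepsilon>0$, we give a deterministic algorithm whose revenue is
within $\varepsilon W$ of the optimum, where $W$ is the demand-weighted sum of the
origin-destination distances. If the tolled arcs can save the followers a constant fraction of
$W$, we obtain a $(1-\varepsilon)$-approximation. The running time is quasi-polynomial in every
fixed dimension. When the ratio of the largest to the smallest distance is polynomial in the
number $n$ of nodes, it is polynomial in every dimension below two. In the plane it is then
$n^{(\log\log n)^{O(1)}}$, and polynomial if the trip lengths fall into a bounded number of
scales. The same bounds hold for the size of a linear program whose value overestimates the
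optimum by at most $\varepsilon W$. The additive guarantee becomes NP-hard without the bound on
the dimension or on the detours, and so does the relative one without the hypothesis on savings.
\end{abstract}

\section{Introduction}
The network pricing problem (NPP) describes an operator, called the leader, who charges tolls on
some arcs of a transportation network. The users, called followers, are grouped into commodities,
and each commodity takes a cheapest path once the tolls are known. The revenue of the leader is
limited by the toll-free arcs and by the competition among the tolled arcs themselves. The standard
application is a road network, which is far from an arbitrary graph. It is drawn in the plane,
covering a long distance takes a long time, and a driver who refuses every toll makes only a
moderate detour. We ask whether these three properties make near-optimal tolls easier to compute.

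\subsection{Related Literature}
The NPP is due to Labb\'e et al.\ \cite{labbe}, and its multi-commodity version to Brotcorne et
al.\ \cite{brotcorne01}. Our starting point is the work of Bui, Gendron and Carvalho
\cite{catalog}. They organize twelve mixed-integer formulations by the way in which the primal and
the dual follower problems are represented, and they reduce these formulations by path enumeration.
Their test networks are grid, Delaunay and Voronoi graphs with at most 144 nodes. Even so, 92 of
their 200 instances were not solved by any one-hour run. Later work includes a polynomial algorithm
for a fixed number of tolled arcs \cite{asymmetry}, valid inequalities for a related problem with
binary leader decisions \cite{pacheco}, and learned heuristics \cite{aouni}.

With $m$ tolled arcs, Roch et al.\ \cite{roch} obtain the approximation ratio
$\frac12\log_2m+1$ for one commodity. Briest et al.\ \cite{bhk} obtain $O(\log m+\log|K|)$ for a set
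$K$ of commodities with unit demands, and $O(m^2)$ for arbitrary demands. Already with one
commodity, the problem is APX-hard \cite{joret} and NP-hard to approximate within $2-\varepsilon$
\cite{bk,cln}. An approximation scheme is known for the highway problem \cite{highway}, in which
the tolled arcs form a path and each user wants one fixed subpath. For a different pricing model on
grids, with budgets and no fixed costs, there is a logarithmic approximation \cite{grids}. We are
not aware of an earlier approximation scheme, additive or relative, for the NPP on two-dimensional
networks with an unbounded number of tolled arcs.

Several of our tools are borrowed. Discounting all prices to make the revenue robust is an idea
attributed to Nisan \cite{chk}, and uniform scaling of prices is also used in \cite{ctt}.
Dynamic programming over a hierarchy of portals goes back to Arora \cite{arora} and, for doubling
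metrics, to Talwar \cite{talwar}; see \cite{fractal} for fractional dimensions. Our hub graph is a
net-tree spanner \cite{ggn}. Discarding a few points so that the others are well separated at all
scales is the method of Ramsey-type embeddings \cite{mn,fl}. Finally, we apply the binary
decomposition of \cite{bentley,fenwick} to distance scales. Its use to limit the accumulation of
errors is familiar from the merge-and-reduce technique \cite{ahv}.

\subsection{Contribution and Paper Organization}
Let $W$ be the demand-weighted sum of the origin-destination distances. On networks of bounded
dimension $\alpha$ with bounded detours (Assumption~\ref{as:road}), we compute tolls with revenue at
least $\OPT-\varepsilon W$. We also construct a linear program with value between $\OPT$ and
$\OPT+\varepsilon W$ (Theorem~\ref{thm:main}). The network need not be planar or symmetric.
Table~\ref{tab:time} gives the running time, which also bounds the size of the program. If the tolled
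arcs can save a constant fraction of $W$, the error becomes relative (Corollary~\ref{cor:rel}). The
additive guarantee extends to arc construction costs (Corollary~\ref{cor:design}), one of the
features proposed for future work in \cite{catalog}.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Dimension & Largest/smallest distance & Trip lengths & Time \\
\midrule
$\alpha<2$ & polynomial in $n$ & arbitrary & polynomial \\
$\alpha=2$ & polynomial in $n$ & $O(1)$ scales & polynomial \\
$\alpha=2$ & polynomial in $n$ & arbitrary & $n^{(\log\log n)^{O(1)}}$ \\
any fixed $\alpha$ & arbitrary & arbitrary & quasi-polynomial \\
\bottomrule
\end{tabular}
\caption{Running time for fixed $\varepsilon$ and a fixed detour bound, up to a factor polynomial in the input size.}
\label{tab:time}
\end{table}

Two obstacles separate the NPP from routing problems such as the traveling salesman problem.
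First, the leader cannot make the followers pass through portals. It must exclude every cheaper
path, including one that zigzags across a cell boundary and gains a rounding error at each
crossing. We deal with this by closing the tolled arcs in thin rings. Second, a table of all
distances between the portals of a cell is too large: with $\log n$ portals it already has
$\log^2n$ entries. We store only $(\log\log n)^{O(1)}$ bits per portal in the first three cases of
Table~\ref{tab:time}, and these certify the distances of the commodities at all scales at once.

Section~2 states the main theorem and replaces the revenue by a difference of two value functions.
Section~3 describes the preprocessing, and Section~4 expresses the value functions by local
constraints. Section~5 assembles the algorithm and examines the hypotheses.

\section{The Network Pricing Problem}
Section~2.1 gives the model and the main theorem. Section~2.2 introduces the objective function
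used in the rest of the paper. Logarithms are in base 2.

\subsection{Problem Formulation}
Let $G=(V,A)$ be a loopless directed graph on $n\ge4$ nodes, possibly with parallel arcs. Each arc
has a cost $c_a>0$, and $A_1\subseteq A$ is the set of tolled arcs. Commodity $k\in K$ has an origin
$o^k$, a destination $d^k\ne o^k$ and a demand $\eta^k\ge0$. The leader chooses tolls
$0\le T_a\le N_a$ for $a\in A_1$, where the bounds $N_a\in[0,\infty]$ are given. The usual NPP is the
case $N=\infty$. An infinite toll closes its arc.

Let $D_T(u,v)$ be the cost of a shortest path from $u$ to $v$, tolls included, and write
$D_T^k=D_T(o^k,d^k)$. Each commodity takes a shortest path and pays $\eta^k$ times the tolls on it.
The total payment is $R(T)$ if ties are broken in favor of the leader, and $R^-(T)$ if they are
broken against the leader. We set $\OPT=\sup_TR(T)$.

\begin{assumption}\label{as:road}
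We are given a metric $\rho$ on $V$ and an integer $\sigma\ge1$ such that:
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item $c_a\ge\rho(u,v)$ for every arc $a=(u,v)$;
\item $D_N(u,v)\le\sigma\rho(u,v)$ for all $u,v\in V$;
\item for $0<r\le r'$, a ball of radius $r'$ contains at most $C(r'/r)^\alpha$ nodes with pairwise
distances at least $r$.
\end{enumerate}
Here $C\ge1$ and the dimension $\alpha>1$ are constants.
\end{assumption}

For $N=\infty$, condition (A2) bounds the toll-free detours. It also lets us replace an infinite
toll on $(u,v)$ by $\sigma\rho(u,v)$ without changing any shortest path. Condition (A3) holds with
$\alpha=2$ and $C=9$ for points of the plane under any norm, and it holds with some $\alpha$ in every
doubling metric. All numerical data are rational, and hidden constants depend only on $C$ and
$\alpha$.

\begin{example}
The grids of \cite{catalog} have arc costs between $2.5$ and $35$. Let $\rho$ be $2.5$ times the grid
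distance. If every tolled arc can be bypassed by at most $t$ toll-free arcs, then
Assumption~\ref{as:road} holds with $\alpha=2$ and $\sigma=14t$. The random generator of
\cite{catalog} does not enforce such bypasses. Without them, the same values apply if the tolls are
capped at $35(t-1)$.
\end{example}

Write $\rho^k=\rho(o^k,d^k)$ and $W=\sum_k\eta^k\rho^k$. Let $\Delta$ be the ratio of the largest to
the smallest positive value of $\rho$. Let $J$ be the number of \emph{scales}, that is, the least
number of intervals $[r,2r]$ that cover the trip lengths $\rho^k$. Note that
$J\le\min\{n^2,\log2\Delta\}$. Finally, put $\Lambda=\min\{\log2\Delta,\ \log n\log\log n\}$.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:road} holds and $0<\varepsilon\le1/2$. In deterministic time
\[
\operatorname{poly}(\text{input size})\cdot
\exp\!\Big(\Lambda^{\alpha-1}\big(\sigma\log(2J)/\varepsilon\big)^{O(1)}\Big)
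\]
one can compute
\begin{enumerate}[label=\textup{(\roman*)}]
\item feasible tolls $T$ with $R^-(T)\ge\OPT-\varepsilon W$, and
\item a linear program with optimal value in $[\OPT,\OPT+\varepsilon W]$, whose constraints do not
depend on the demands.
\end{enumerate}
\end{theorem}

If $\Delta$ is polynomial in $n$, then $\Lambda=O(\log n)$ and $\log2J=O(\log\log n)$. In all cases,
both quantities are polylogarithmic in $n$. This gives Table~\ref{tab:time}. Throughout the proof,
$\kappa$ is the number of binary digits of $2J$, and
\begin{equation}\label{eq:param}
\gamma=\frac{\varepsilon}{2\sigma},\qquad \beta=1-\gamma,\qquad
\xi=\frac{\varepsilon^2}{24\sigma^3},\qquad
M=\left\lceil\frac{100\sigma^2\kappa}{\xi}\right\rceil .
\end{equation}

\subsection{A Difference of Two Value Functions}
The formulations in \cite{catalog} couple a primal and a dual description of each follower. We use
instead the value function at two proportional toll vectors:
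\[
F^k(T)=\frac{D^k_T-D^k_{\beta T}}{\gamma},\qquad F(T)=\sum_{k\in K}\eta^kF^k(T).
\]
Unlike the revenue, $F$ can be estimated from approximate distances. The next lemma is the
discounting argument mentioned in Section~1.1. It is valid for any $\gamma\in(0,1)$.

\begin{lemma}\label{lem:diff}
Every feasible $T$ satisfies $0\le F^k(T)\le\sigma\rho^k$ for all $k$, and
\[R(T)\le F(T)\le R^-(\beta T)/\beta.\]
\end{lemma}

\begin{proof}
Comparing arc costs gives $\beta D^k_T\le D^k_{\beta T}\le D^k_T$, so
$0\le F^k(T)\le D_T^k\le\sigma\rho^k$. Let $T(p)$ denote the sum of the tolls $T_a$ on a path $p$. If
$p$ is shortest for $T$, then $D^k_{\beta T}\le D^k_T-\gamma T(p)$. If $p'$ is shortest for
$\beta T$, then $D^k_T\le D^k_{\beta T}+\gamma T(p')$. Hence $T(p)\le F^k(T)\le T(p')$. Under
$\beta T$, the payment on $p'$ is $\beta T(p')$, and we sum over the commodities.
\end{proof}

\section{Preprocessing}
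In this section, we compute a short list of node sets $U$, and we let the leader adjust only the
arcs with both ends in $U$. Section~3.1 attaches a graph to each set, Section~3.2 chooses the sets so
that these graphs have small treewidth, and Section~3.3 bounds the loss.

\subsection{The Hub Graph}
Multiply $\rho$, $c$ and $N$ by a common factor so that the smallest positive value of $\rho$ is
$2M$. With $L=\lceil\log2\sigma\Delta\rceil$, we have $\sigma\rho(u,v)\le M2^L$ for all $u,v$.

Let $X_0=V$. For $l=1,\dots,L$, let $X_l$ be a maximal subset of $X_{l-1}$ with pairwise distances at
least $2^l$. The parent of $x\in X_{l-1}$ is a nearest node of $X_l$, which is at distance less than
$2^l$. Thus the ancestor $\pi_l(v)\in X_l$ of a node $v$ satisfies
\begin{equation}\label{eq:anc}
\rho(v,\pi_l(v))<2^{l+1}.
\end{equation}
Put $r_l=M2^{l+1}$.

\begin{definition}
For $U\subseteq V$, the vertices of the hub graph $\Gamma_U$ are the pairs $(x,l)$ with $0\le l\le L$
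and $x\in\pi_l(U)$, called hubs of level $l$. A vertical edge joins each hub of level $l<L$ to its
parent on level $l+1$. A horizontal edge joins distinct hubs $(x,l)$ and $(y,l)$ whenever
$\rho(x,y)\le r_l$.
\end{definition}

By (A3), the degrees in $\Gamma_U$ are $O(M^\alpha)$. Every neighbor of a hub of level $l$ lies
within $\rho$-distance $r_l$ of it. Since $r_l+2\cdot2^{l+1}\le r_{l+1}$, the parents of two
horizontal neighbors are equal or adjacent.

\subsection{Selection of the Nodes}

\begin{lemma}\label{lem:prune}
There is an integer $q\le\Lambda(\sigma/\varepsilon)^{O(1)}$ for which one can compute sets
$U_1,\dots,U_q\subseteq V$, with every node missing from at most $\xi q$ of them, together with a
tree decomposition of width $O(M^\alpha q^{\alpha-1})$ of each $\Gamma_{U_s}$. The time is polynomial
in the input size, $M$ and $q$.
\end{lemma}

\begin{proof}
Let $q\ge4$ be the least integer with
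\begin{equation}\label{eq:q}
\xi q\ge C2^\alpha\min\{L+1,\ \lceil\log10q\rceil\log n\}.
\end{equation}
It satisfies the stated bound. Write $B(v,r)$ for the closed ball in $(V,\rho)$.

\emph{Rings.} For $0\le j\le L$, let $Y_j$ be a maximal subset of $V$ with pairwise distances at
least $r_j$. For $z\in Y_j$, cut $[r_j,2r_j)$ into $2q$ half-open intervals of length
$e_j=r_j/(2q)$. The nodes whose distance to $z$ lies in one of these intervals form a \emph{ring} of
$(z,j)$. The \emph{radius} of the ring is the midpoint of the interval.

A hub $(x,l)$ of $\Gamma_V$ is \emph{critical} for the ring of $(z,j)$ with radius $r$ if
\[
l\le j,\qquad r_l\ge e_j/4,\qquad |\rho(z,x)-r|\le r_l .
\]
Such a hub satisfies $2^{j-l}\le8q$ and $\rho(z,x)\le3r_j$. By (A3), there are at most
$C(6M2^{j-l})^\alpha$ candidates on level $l$. Each is critical for at most
$2r_l/e_j+1\le12q2^{l-j}$ rings of $(z,j)$. Summed over these rings, the number of critical hubs is
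therefore
\[
O(qM^\alpha)\sum_{l:\ 1\le2^{j-l}\le8q}2^{(j-l)(\alpha-1)}=O(M^\alpha q^\alpha).
\]

Call a node $v$ \emph{heavy} on level $j$ if $|B(v,e_j)|>\frac12|B(v,5r_j)|$. Suppose that heavy nodes
$v,v'$ lie in rings of $(z,j)$, with $|B(v,e_j)|\le|B(v',e_j)|$. Both small balls are contained in
$B(v,5r_j)$, so they must intersect, and $\rho(v,v')\le2e_j$. Thus at most three rings of $(z,j)$
contain heavy nodes. Discard them. Among the others, keep the $q$ rings with the fewest critical
hubs and number them $1,\dots,q$. Each of these has $O(M^\alpha q^{\alpha-1})$ critical hubs. Define
$U_s$ by removing from $V$ the $s$-th ring of every pair $(z,j)$.

\emph{Frequency of removal.} On one level, a node $v$ lies in at most $C2^\alpha$ rings by (A3), and
it lies in no kept ring if it is heavy. Let $g=\lceil\log10q\rceil$, so that $5r_j\le2^ge_j$. If $v$ is
not heavy on level $j$, then $|B(v,2^ge_j)|\ge2|B(v,e_j)|$. This can happen for at most $\log n$ levels
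in each residue class modulo $g$. Hence $v$ lies in at most $C2^\alpha\min\{L+1,g\log n\}\le\xi q$
kept rings.

\emph{Regions.} Fix $s$. Let $r$ be the radius of the $s$-th ring of $(z,j)$. The \emph{region}
$Q(z,j)$ consists of the hubs $(x,l)$ of $\Gamma_{U_s}$ with $l\le j$ and $\rho(z,x)\le r$. Its
\emph{border} consists of those of its hubs that have level $j$ or are critical for this ring. The
border has $O(M^\alpha q^{\alpha-1})$ hubs.

Only border hubs have neighbors outside the region. Indeed, suppose that $(x,l)\in Q(z,j)$ has such a
neighbor and $l<j$. Then $|\rho(z,x)-r|\le r_l$. Moreover, $x=\pi_l(v)$ for some $v\in U_s$, and $v$ is
outside the ring. By \eqref{eq:anc},
\[e_j/2\le|\rho(z,v)-r|\le r_l+2^{l+1}\le2r_l,\]
so $(x,l)$ is critical.

The set $Y_L$ is a single node, whose region is the whole graph. For $j\ge1$, the maximality of
$Y_{j-1}$ shows that each hub of $Q(z,j)$ below level $j$ belongs to a region $Q(z',j-1)$ with
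$\rho(z,z')\le5r_{j-1}$. There are at most $C5^\alpha$ such centers $z'$. We call their regions the
children of $Q(z,j)$.

\emph{Separators.} Let $S$ be any nonempty set of hubs. Among the regions that contain more than
half of $S$, choose one, $Q$, with the smallest level. Delete the borders of $Q$ and of its children.
Every remaining component is disjoint from $Q$ or contained in a child, so it contains at most half
of $S$. Thus every vertex set can be halved by deleting $b=O(M^\alpha q^{\alpha-1})$ vertices. A graph
with this property has a tree decomposition of width $O(b)$, and the usual recursive construction
builds one from polynomially many such separators \cite{rs,reed}.
\end{proof}

\subsection{Loss Due to Preprocessing}
Given $U$, a tolled arc is \emph{adjustable} if both of its ends are in $U$. A feasible toll vector
is \emph{$U$-restricted} if $T_a=N_a$ on all other tolled arcs. Let $K_U$ be the set of commodities
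with both ends in $U$, and let $F_U=\sum_{k\in K_U}\eta^kF^k$. No node is deleted from $G$, and the
followers may still travel anywhere.

\begin{lemma}\label{lem:loss}
For every feasible $T$, there are an index $s$ and a $U_s$-restricted vector $T^s$ with
$F_{U_s}(T^s)\ge F(T)-4\sigma^2\xi W/\gamma$.
\end{lemma}

\begin{proof}
Let $T^s$ agree with $T$ on the arcs adjustable for $U_s$, and with $N$ elsewhere. Fix $k$. Since
$T^s\ge T$, we have $D^k_{T^s}\ge D^k_T$. Let $p$ be a shortest path of $k$ for $\beta T$. By (A1) and
(A2), the $\rho$-lengths of its arcs add up to at most $\sigma\rho^k$. Replacing each non-adjustable
tolled arc of $p$ by a path given by (A2), we obtain
\[
D^k_{\beta T^s}\le D^k_{\beta T}+\sigma\sum_{(u,v)\in p,\ \{u,v\}\not\subseteq U_s}\rho(u,v).
\]
Choose $s$ uniformly at random. The last term has expectation at most $2\xi\sigma^2\rho^k$. In
addition, $k\notin K_{U_s}$ with probability at most $2\xi$, and then we lose
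$F^k(T)\le\sigma\rho^k$. The expected loss per unit of demand is at most
$2\xi\sigma^2\rho^k/\gamma+2\xi\sigma\rho^k\le4\sigma^2\xi\rho^k/\gamma$. Summing over $k$ proves the
lemma.
\end{proof}

\section{Multi-Level Model of the Followers}
We now fix $U$ and approximate $F_U$ by a system of local constraints on $\Gamma_U$. Section~4.1
defines rounded distance labels, Section~4.2 bounds their error, and Section~4.3 encodes them with
few bits per hub.

\subsection{Rounded Labels}
Fix a $U$-restricted vector $T$ and a factor $\theta\in\{1,\beta\}$. Write $D=D_{\theta T}$ and
$\bD=D_{\theta N}$. Then $\rho\le D\le\bD\le\sigma\rho$, and $\bD$ does not depend on $T$. Let
$\up{z}{l}$ be the smallest multiple of $2^l$ that is at least $z$.

The \emph{level of a pair} of distinct nodes $u,v$ is the least $l$ with $\rho(u,v)\le M2^l$. It
satisfies $1\le l\le L$ and $M2^l<2\rho(u,v)$. If $u,v\in U$, then \eqref{eq:anc} shows that
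$\pi_l(u)$ and $\pi_l(v)$ are distinct and are horizontal neighbors on level $l$.

For an ordered pair $(x,y)$ of horizontal neighbors on level $l$, the \emph{bundle} $A_l(x,y)$ is the
set of adjustable arcs $(u,v)$ of level $l$ with $\pi_l(u)=x$ and $\pi_l(v)=y$. The bundles, some of
which may be empty, partition the adjustable arcs. Define
\begin{equation}\label{eq:w}
w_l(x,y)=\up{\min\Big\{\bD(x,y),\ \min_{a=(u,v)\in A_l(x,y)}
\big(\bD(x,u)+c_a+\theta T_a+\bD(v,y)\big)\Big\}}{l}.
\end{equation}
Then $D(x,y)\le w_l(x,y)\le\sigma r_l$. These lengths form a multi-level version of the shortest
path graph model \cite{bouhtou}, in which toll-free subpaths are replaced by single arcs.

The \emph{level of commodity} $k$ is the least $l$ with $\sigma\rho^k\le M2^l$. It satisfies
$1\le l\le L$ and $M2^l<2\sigma\rho^k$. Let $l_1<\dots<l_h$ be the distinct levels of the commodities,
so that $h\le2J$, and put $l_0=0$.

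If the distances on level $l_t$ were computed from those on level $l_{t-1}$, errors would accumulate
$h$ times. If they were all computed from level $0$, a hub would take part in computations for $h$
different levels. The following choice replaces $h$ by $O(\log h)$ in both places. For $1\le t\le h$,
let $t^-$ be obtained from $t$ by changing the last $1$ of its binary expansion to $0$. Let
$\nu(t)\le\kappa$ be the number of ones in $t$, so that $\nu(t^-)=\nu(t)-1$. Put
$\tau=\lceil\log\sigma\rceil$.

We define networks $H(t,x)$ and estimates $E_t(x,y)$ by induction on $t$.

\begin{definition}\label{def:H}
Let $(x,l_t)$ be a hub, called the source. The vertices of $H(t,x)$ are the source, its horizontal
neighbors, and their descendants in $\Gamma_U$ of level at least $l_{t^-}-\tau$. Every edge of
$\Gamma_U$ between these hubs gives one arc in each direction, with the following lengths:
\begin{itemize}
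\item a vertical arc between levels $l-1$ and $l$ has length $\sigma2^l$;
\item a horizontal arc from $(y,l)$ to $(y',l)$ has length $E_{t^-}(y,y')$ if $t^-\ge1$ and
$l=l_{t^-}$, and length $w_l(y,y')$ otherwise.
\end{itemize}
The label $\lambda$ of the source is $0$. Every other hub $\omega$, of level $l$, has label
\begin{equation}\label{eq:bellman}
\lambda(\omega)=\up{\min_{(\omega',\omega)\in H(t,x)}\big(\lambda(\omega')+\len(\omega',\omega)\big)}{l}.
\end{equation}
For each hub $(y,l_t)$ of $H(t,x)$, we set $E_t(x,y)=\lambda(y,l_t)$.
\end{definition}

\begin{lemma}\label{lem:labels}
The labels exist and are unique. For horizontal neighbors $x,y$ on level $l_t$,
\[D(x,y)\le E_t(x,y)\le w_{l_t}(x,y).\]
\end{lemma}

\begin{proof}
By induction on $t$, the length of each arc is positive and is at least the $D$-distance between the
underlying nodes. Evaluate a walk from the source by adding the arc lengths one at a time, rounding
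up at each hub according to its level. Every hub is reachable, and the minimum value of a walk to
$\omega$ solves \eqref{eq:bellman}. This solution satisfies the lower bound by the triangle
inequality, and the upper bound because of the direct arc from the source.

Suppose that two solutions $\lambda,\lambda'$ differ. Among the hubs where they differ, choose $\omega$
minimizing $\min\{\lambda(\omega),\lambda'(\omega)\}$, say with $\lambda(\omega)<\lambda'(\omega)$. The
hub $\omega'$ attaining the minimum in \eqref{eq:bellman} for $\lambda$ has
$\lambda(\omega')<\lambda(\omega)$. Therefore $\lambda'(\omega')=\lambda(\omega')$, which gives
$\lambda'(\omega)\le\lambda(\omega)$, a contradiction.
\end{proof}

\subsection{Accuracy of the Labels}

\begin{lemma}\label{lem:acc}
Let $t\ge1$ and $i=l_t$. If $u,v\in U$ and $D(u,v)\le M2^i$, then
\[
E_t(\pi_i(u),\pi_i(v))\le\Big(1+\frac{58\sigma\nu(t)}{M}\Big)D(u,v)+16\sigma2^i .
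\]
\end{lemma}

\begin{proof}
We use induction on $t$. Put $b=l_{t^-}<i$ and $x=\pi_i(u)$. Take a shortest path from $u$ to $v$ for
the tolls $\theta T$, and let $u=v_0,\dots,v_m=v$ be its nodes in $U$, in order. By \eqref{eq:anc},
$\rho(x,\pi_i(v_j))\le(M+4)2^i\le r_i$. Hence the ancestors of every $v_j$ on the levels from
$\max\{0,b-\tau\}$ to $i$ belong to $H(t,x)$.

The subpath from $v_j$ to $v_{j+1}$ either is a single adjustable arc or contains no adjustable arc.
In the second case, $D(v_j,v_{j+1})=\bD(v_j,v_{j+1})$. In both cases, if $l$ is the level of this
pair, then \eqref{eq:anc} and \eqref{eq:w} give
\begin{equation}\label{eq:step}
w_l(\pi_l(v_j),\pi_l(v_{j+1}))\le D(v_j,v_{j+1})+2\sigma2^{l+1}+2^l\le D(v_j,v_{j+1})+5\sigma2^l .
\end{equation}

We cut the path into pieces greedily. From the current node $v_j$, let $j'\ge j$ be the largest index
with $D(v_j,v_{j'})\le M2^b$. If $j'>j$, the next piece ends at $v_{j'}$ and is called \emph{short}.
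Otherwise it ends at $v_{j+1}$ and is called \emph{long}. Two consecutive pieces together cost more
than $M2^b$, so there are at most $2D(u,v)/(M2^b)+1$ pieces. If $t^-=0$, then no piece is short,
because distinct nodes are at distance at least $2M$.

We now build a walk in $H(t,x)$ and bound the increase of the label along it. A horizontal arc
causes no rounding. A monotone vertical path with highest level $l$ adds at most
$\sum_{l'\le l}(\sigma+1)2^{l'}\le4\sigma2^l$, rounding included. The walk first descends from the
source to $(\pi_b(u),b)$. It then handles the pieces in order, each time moving between the level-$b$
ancestors of the two ends of the piece.

For a short piece of cost $d$, these ancestors are equal or adjacent, and we use the horizontal arc
between them if needed. By induction, this adds at most
\[\Big(1+\frac{58\sigma(\nu(t)-1)}{M}\Big)d+16\sigma2^b .\]

For a long piece of cost $d$, let $l$ be the level of its pair of ends. We have $M2^b<d\le M2^i$, and
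the $\rho$-distance between the ends lies in $[d/\sigma,d]$. Therefore $b-\tau<l\le i$ and
$2^{\max\{l,b\}}\le2d/M$. We move vertically to level $l$, take the horizontal arc, and return to level
$b$. By Lemma~\ref{lem:labels}, the horizontal arc has length at most $w_l$, even if $l=b$. By
\eqref{eq:step}, the piece adds at most
\[d+13\sigma2^{\max\{l,b\}}\le\Big(1+\frac{26\sigma}{M}\Big)d .\]

Finally, the walk ascends to $(\pi_i(v),i)$. The first descent and the last ascent add at most
$8\sigma2^i$. The terms $16\sigma2^b$ add up to at most $32\sigma D(u,v)/M+8\sigma2^i$, since
$b\le i-1$. As $26+32=58$, the lemma follows.
\end{proof}

For $k\in K_U$ of level $l_t$, let $E^{k,\theta}$ be the estimate
$E_t(\pi_{l_t}(o^k),\pi_{l_t}(d^k))$ obtained with the factor $\theta$. Define
\[
\widehat F_U(T)=\frac1\gamma\sum_{k\in K_U}\eta^k\big(E^{k,1}-E^{k,\beta}\big).
\]

\begin{corollary}\label{cor:acc}
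Every $U$-restricted vector $T$ satisfies $|\widehat F_U(T)-F_U(T)|\le\xi W/\gamma$.
\end{corollary}

\begin{proof}
Let $k\in K_U$ have level $i$. Then $D^k_{\theta T}\le\sigma\rho^k\le M2^i<2\sigma\rho^k$.
Lemma~\ref{lem:labels} and \eqref{eq:anc} give $E^{k,\theta}\ge D^k_{\theta T}-4\sigma2^i$. Together
with Lemma~\ref{lem:acc}, this yields
\[
-\frac{8\sigma^2\rho^k}{M}\le E^{k,\theta}-D^k_{\theta T}\le\frac{(58\kappa+32)\sigma^2\rho^k}{M}.
\]
The errors for the two values of $\theta$ thus differ by at most
$100\kappa\sigma^2\rho^k/M\le\xi\rho^k$.
\end{proof}

\subsection{Local Constraints}
A label may be much larger than the unit to which it is rounded. We therefore store only the
differences between neighboring labels. The system $(\mathrm{LOC}_U)$ has two kinds of variables,
each attached to an edge of $\Gamma_U$.
\begin{itemize}
\item Each bundle has one variable, which is the pair of values of \eqref{eq:w} for $\theta=1$ and
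$\theta=\beta$. Its domain is the set of pairs attained by feasible tolls on the bundle.
\item For each $\theta$, each network $H(t,x)$ and each of its arcs, a variable $g(\omega,\omega')$
stands for $\lambda(\omega')-\lambda(\omega)$. If $l$ is the smaller of the levels of $\omega$ and
$\omega'$, its domain is the set of multiples of $2^l$ of absolute value at most $2\sigma r_l$.
\end{itemize}
Every arc length in Definition~\ref{def:H} is now a constant, a component of a bundle variable, or a
variable $g$. Indeed, $E_{t^-}(y,y')$ is the variable of the arc from the source of $H(t^-,y)$ to
$(y',l_{t^-})$. In the same way, $\widehat F_U$ is a linear function of the variables $g$.

Within $H(t,x)$, let $\hat\omega$ be the parent of $\omega$ if $\omega$ lies below level $l_t$, and the
source otherwise. Set $g(\omega,\omega)=0$. For each $\theta$ and each $H(t,x)$, the constraints are
\begin{align}
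&g(\omega,\omega')=-g(\omega',\omega) &&\text{for every arc},\label{c1}\\
&g(\omega,\omega')=g(\omega,\hat\omega)+g(\hat\omega,\hat\omega')+g(\hat\omega',\omega')
 &&\text{for every horizontal arc},\label{c2}\\
&\up{\min_{\omega'}\big(\len(\omega',\omega)-g(\omega',\omega)\big)}{l}=0
 &&\text{for every non-source $\omega$ of level $l$}.\label{c3}
\end{align}

\begin{lemma}\label{lem:loc}
The solutions of $(\mathrm{LOC}_U)$ are exactly the lists of bundle values and label differences
produced by $U$-restricted toll vectors. The system can be written down, and a toll vector can be
recovered from a solution, in time polynomial in the input size and $M$.
\end{lemma}

\begin{proof}
Take a $U$-restricted vector. Two neighboring hubs whose smaller level is $l$ are joined in both
directions by arcs of length at most $\sigma r_l$. Their labels thus differ by a multiple of $2^l$ of
absolute value at most $\sigma r_l+2^{l+1}\le2\sigma r_l$. The differences satisfy \eqref{c1} and
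\eqref{c2}. Since the label of a hub of level $l$ is a multiple of $2^l$, constraint \eqref{c3} is
equivalent to \eqref{eq:bellman}.

Conversely, take a solution. The bundles are disjoint, so one $U$-restricted vector $T$ attains all
the bundle values. In $H(t,x)$, the pairs $\{\hat\omega,\omega\}$ with $\omega$ different from the source
form a spanning tree. Define $\lambda$ by summing $g$ along this tree from the source. A hub of level
$l$ receives a multiple of $2^l$. By \eqref{c1}, \eqref{c2} and downward induction on the level,
$g(\omega,\omega')=\lambda(\omega')-\lambda(\omega)$ on every arc. Hence \eqref{c3} gives
\eqref{eq:bellman}. By induction on $t$ and Lemma~\ref{lem:labels}, these are the labels of $T$.

It remains to list the domain of a bundle of level $l$. For an arc $a$ of the bundle, call a toll in
$[0,N_a]$ a \emph{candidate} if it equals $N_a$, or if it makes the term of $a$ in \eqref{eq:w} equal to
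a multiple of $2^l$ not exceeding $\sigma r_l$ for one of the two values of $\theta$. There are
$O(\sigma M)$ candidates. Raising each toll to the first candidate at or above it changes neither
value of \eqref{eq:w}. Next, keep the tolls of at most two arcs, one attaining each minimum, and raise
the others to their bounds. Again neither value changes. It therefore suffices to enumerate pairs of
arcs with candidate tolls, and to store one toll assignment for each resulting pair of values.
\end{proof}

\begin{lemma}\label{lem:width}
For $U=U_s$, the variables of $(\mathrm{LOC}_U)$ can be placed in a tree of polynomially many bags such
that the bags containing any one variable form a subtree, the variables of each constraint share a
bag, and each bag has at most $\exp(q^{\alpha-1}M^{O(1)})$ assignments.
\end{lemma}

\begin{proof}
A hub of level $l$ can belong to $H(t,x)$ only if $[l_{t^-},l_t]$ meets $[l,l+\tau]$. Consider the
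indices $t$ whose last binary $1$ is in a given position. Their intervals $[t^-,t]$ are pairwise
disjoint, and so are the intervals $[l_{t^-},l_t]$. At most $\tau+1$ of the latter meet $[l,l+\tau]$.
This leaves at most $\kappa(\tau+1)$ values of $t$. For each of them, $x$ is equal or adjacent to the
ancestor of the hub on level $l_t$, which leaves $O(M^\alpha)$ choices. Thus each edge of $\Gamma_U$
carries $M^{O(1)}$ variables, each with $M^{O(1)}$ values.

Take the tree decomposition from Lemma~\ref{lem:prune}. Replace each bag by the variables on the
edges that have an end in the bag or adjacent to it. The ends of an edge and their neighbors form a
connected set, so the bags containing a variable form a subtree. Each of the constraints
\eqref{c1}--\eqref{c3} is contained in any bag that contained $\omega$. Since the degrees are
$O(M^\alpha)$, each new bag has $q^{\alpha-1}M^{O(1)}$ variables.
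\end{proof}

\section{The Approximation Scheme}
Section~5.1 proves Theorem~\ref{thm:main}. Section~5.2 derives two consequences, and Section~5.3 shows
what goes wrong when a hypothesis is removed.

\subsection{Algorithm and Linear Formulation}

\begin{algorithm}[h]
\caption{Pricing on a road-like network}
\label{alg:main}
\textbf{Input}: An instance satisfying Assumption~\ref{as:road}, and $\varepsilon\in(0,1/2]$.

\textbf{Output}: Tolls with revenue at least $\OPT-\varepsilon W$.
\begin{algorithmic}
\STATE Compute $U_1,\dots,U_q$ as in Lemma~\ref{lem:prune}
\FOR{$s$ from $1$ to $q$}
\STATE Maximize $\widehat F_{U_s}$ over $(\mathrm{LOC}_{U_s})$ by dynamic programming on the bags
\ENDFOR
\STATE Let $Z$ be the largest value found, and recover tolls $\widehat T$ attaining it
\RETURN $\beta\widehat T$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $M=(\sigma\log(2J)/\varepsilon)^{O(1)}$, so Lemmas~\ref{lem:prune}, \ref{lem:loc} and
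\ref{lem:width} give the running time of Algorithm~\ref{alg:main}. Put
$Z'=Z+(4\sigma^2+1)\xi W/\gamma$. Lemmas~\ref{lem:diff} and \ref{lem:loss} and
Corollary~\ref{cor:acc} show that $R(T)\le F(T)\le Z'$ for every feasible $T$. Hence $\OPT\le Z'$.

Since every $F^k$ is nonnegative, Corollary~\ref{cor:acc} also gives
$F(\widehat T)\ge Z-\xi W/\gamma$. By Lemma~\ref{lem:diff} and \eqref{eq:param},
\[
R^-(\beta\widehat T)\ge F(\widehat T)-\gamma\sigma W
\ge Z'-\Big(\frac{6\sigma^2\xi}{\gamma}+\gamma\sigma\Big)W=Z'-\varepsilon W .
\]
This proves (i), and it shows that $\OPT\le Z'\le\OPT+\varepsilon W$.

For (ii), we use the standard linear program of a tree decomposition \cite{kk,bm}. Introduce a
nonnegative weight for each index $s$, each bag of $(\mathrm{LOC}_{U_s})$, and each assignment of the
bag that satisfies the constraints contained in it. Require adjacent bags to give the same total
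weight to every assignment of their common variables, and in particular to have the same total
weight. Choose a root bag for each $s$, and require the weights of all root bags to sum to $1$.

Every solution of one of the systems gives a feasible 0--1 point. Conversely, given a feasible point,
sample a root assignment and extend it bag by bag with the conditional weights. This expresses the
point as a convex combination of solutions. Each term of $\widehat F_{U_s}$ involves a single variable
and can be assigned to one bag, so the resulting linear objective has maximum $Z$. Adding the constant
$Z'-Z=(4\sigma^2+1)\xi W/\gamma$ gives the required program. The demands appear only in its objective.
\end{proof}

\subsection{Relative Error and Construction Costs}
The quantity $S=\sum_k\eta^k(D^k_N-D^k_0)$ is what the followers save when all tolls drop from their
bounds to zero. For $N=\infty$, it is the classical upper bound on the revenue \cite{labbe}. The lower
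bound on $\OPT$ below is a scaling argument in the style of \cite{bhk,ctt}.

\begin{corollary}\label{cor:rel}
Suppose that Assumption~\ref{as:road} holds and that $S\ge\delta W$ for some $\delta\in(0,1]$. Then
tolls with $R^-(T)\ge(1-\varepsilon)\OPT$, and a linear program with value in
$[\OPT,(1+\varepsilon)\OPT]$, can be computed within the time bound of Theorem~\ref{thm:main} with
$\delta\varepsilon$ in place of $\varepsilon$.
\end{corollary}

\begin{proof}
Let $T^*_a=\min\{N_a,\sigma\rho(u,v)\}$ for $a=(u,v)\in A_1$. An arc with toll $\sigma\rho(u,v)$ lies on no
shortest path, so $D_{T^*}=D_N$. Put $\phi(z)=\sum_k\eta^kD^k_{zT^*}$ for $0\le z\le1$.
Lemma~\ref{lem:diff} with $\gamma=1/2$ gives $\phi(z)-\phi(z/2)\le\OPT$. Evaluating the paths that are
shortest at zero tolls gives $\phi(z)-\phi(0)\le z\sigma^2W$. With $j=\lceil\log(2\sigma^2/\delta)\rceil$,
we obtain
\[\delta W\le\phi(1)-\phi(0)\le j\cdot\OPT+\delta W/2 .\]
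Thus $\OPT\ge\delta W/(2j)$, and we apply Theorem~\ref{thm:main} with accuracy $\varepsilon\delta/(2j)$.
\end{proof}

In joint design and pricing \cite{brotcorne08}, the leader also pays for the arcs that it opens.

\begin{corollary}\label{cor:design}
Suppose that Assumption~\ref{as:road} holds with $N=\infty$, and that the leader pays $f_a\ge0$ for
each tolled arc with $T_a<\infty$. A solution with profit within $\varepsilon W$ of the maximum can be
computed within the time bound of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Raising tolls never increases the construction cost, and multiplying them by $\beta$ does not change
it. These are the only modifications made in Lemmas~\ref{lem:diff}, \ref{lem:loss} and \ref{lem:loc}.
For each value of a bundle variable, store a cheapest toll assignment that attains it, and subtract
its cost from $\widehat F_U$. The proof of Theorem~\ref{thm:main} then applies to the profit.
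\end{proof}

\subsection{Necessity of the Hypotheses}
The following statements adapt known reductions. All of them concern $N=\infty$.

\begin{theorem}\label{thm:hard}
\begin{enumerate}[label=\textup{(\alph*)}]
\item Consider single-commodity instances that satisfy Assumption~\ref{as:road} with $\sigma=2$ and
equally spaced nodes on a line. It is NP-hard to approximate them within any constant factor below
$2$. Unless $\mathrm P=\mathrm{NP}$, revenue $\OPT-\varepsilon W$ cannot be guaranteed on them in time
polynomial in the input size and $1/\varepsilon$.
\item For some constant $\varepsilon>0$, it is NP-hard to find tolls with revenue at least
$\OPT-\varepsilon W$ under \textup{(A1)} and \textup{(A2)} alone, with $\sigma=5$. The same holds under
\textup{(A1)} and \textup{(A3)} alone, with equally spaced nodes on a line.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Chalermsook et al.\ \cite{cln} prove that, for every $\zeta>0$, it is NP-hard to distinguish
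$\OPT\ge m$ from $\OPT\le(\frac12+\zeta)m$. Their instances have one commodity of unit demand, an
acyclic network with nonnegative costs, and a toll-free path of cost $m$. Number the nodes in
topological order and set $\rho(i,j)=2m|i-j|$. Add $\rho(i,j)$ to the cost of each arc $(i,j)$, and add
toll-free arcs $(i,i+1)$ and $(i+1,i)$ of cost $4m$. Assumption~\ref{as:road} holds with $\sigma=2$.

Subtracting $2m(j-i)$ from the cost of every arc $(i,j)$ changes all origin-destination paths by the
same amount. It restores the original costs and leaves the new arcs with cost at least $2m$. The new
arcs are therefore never used, and the revenue function is unchanged. This proves the first claim.
Since $W\le2mn$, accuracy $\varepsilon=1/(8n)$ gives an error of at most $m/4$, which proves the second.

(b) We use the reduction of Guruswami et al.\ \cite{guruswami} from vertex cover, which is APX-hard on
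cubic graphs \cite{ak}. Let $(V_0,E_0)$ be a cubic graph. Create a tolled arc $(u_j,v_j)$ of cost $1$ for
each $j\in V_0$. Create a commodity of unit demand, with its own origin and destination, for each vertex
and each edge. If commodity $k$ corresponds to $j$ or to an edge at $j$, add toll-free arcs $(o^k,u_j)$
and $(v_j,d^k)$ of cost $1$. Give each edge commodity a toll-free arc $(o^k,d^k)$ of cost $4$. Finally,
join all ordered pairs of distinct nodes by toll-free arcs of cost $5$.

The commodity of $j$ pays $T_j$ if $T_j\le2$. The commodity of $ij$ pays $\min\{T_i,T_j\}$ if this is at
most $1$. Otherwise they pay nothing. Charging $1$ on a vertex cover $X$ and $2$ elsewhere earns
$2|V_0|+|E_0|-|X|$. Conversely, given $T$, form a cover $X$ from the vertices with $T_j\le1$ and one end
of each edge that they leave uncovered. Then $R(T)\le2|V_0|+|E_0|-|X|$. We have $|K|=\frac52|V_0|$, and
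every cover has at least $|V_0|/2$ vertices. An additive error of $\varepsilon|K|$ thus gives a
$(1+5\varepsilon)$-approximate cover.

The uniform metric $\rho=1$ satisfies (A1) and (A2) with $\sigma=5$. Placing the nodes on a line with
spacing $1/n$ satisfies (A1) and (A3). In both cases $W\le|K|$.
\end{proof}

\section{Conclusion}
On networks of bounded dimension with bounded detours, the NPP admits an additive approximation scheme
and an almost exact linear formulation, both of at most quasi-polynomial complexity, whatever the
number of tolled arcs and commodities. The error is relative when the tolled arcs offer substantial
savings. The dependence on $\sigma/\varepsilon$ is severe, so the construction is not a practical
substitute for the formulations of \cite{catalog}.

We did not obtain polynomial time in the plane for an unbounded number of scales. When $\Delta$ is
polynomial, the only obstacle is the factor $(\log J)^{O(1)}$ in the number of bits stored at a hub.
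Whether a bounded number of bits can certify the distances at all scales remains open. So does the
extension to capacities and congestion, where the followers no longer decide independently.

\end{document}
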